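# Sharp small-noise complexity of polynomial chaos approximation of the likelihood function in Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral likelihood expansion replaces the likelihood by a sum of polynomials orthogonal under the prior. We determine how many terms it needs for q-Gaussian, uniform and similar product priors. The forward map is holomorphic in infinitely many parameters, with sensitivities of order $j^{-r}$. For noise level $\delta$ and posterior error $\varepsilon$, the optimal number $s$ of terms satisfies
$$\log s\asymp\Big(\frac{\sqrt{\log(1/\varepsilon)}}{\delta}\Big)^{1/r}+\log\frac1\varepsilon$$
in both total variation and Kullback–Leibler divergence. This holds for every nondegenerate forward map and almost every datum. The constant in the known dimension-independent convergence rates is therefore $\exp(\Theta(\delta^{-2/(2r-1)}))$. We also find the exact limit of the best mean-square error in terms of a Shannon entropy, and show that no other orthonormal product basis lowers the exponent $1/r$. The hypotheses are verified for two heat conduction problems.

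**Key words:** spectral likelihood expansion; q-Hermite polynomials; best $s$-term approximation; small noise; Kullback–Leibler divergence

**MSC 2020:** 65N21, 62F15, 41A46, 41A63

## 1 Introduction

Suppose that a parameter $x$ with prior $\mu$ is observed through a forward map $\varphi$ in Gaussian noise of level $\delta$. Given data $y^\delta$, Bayes' formula yields the posterior
$$\mu^y(dx)=\frac{L(x)\,\mu(dx)}{\int L\,d\mu},\qquad L(x)=\exp\Big(-\frac{|\varphi(x)-y^\delta|^2}{2\delta^2}\Big).\tag{1.1}$$
Polynomial chaos can accelerate its computation in two ways. One may expand $\varphi$, as Marzouk and Xiu do [8], or one may expand $L$ itself. The second choice is the spectral likelihood expansion of Nagel and Sudret [9], whose coefficients give the evidence and the posterior moments without sampling. Deng and Yang [6] developed it for q-Gaussian priors and q-Hermite polynomials, and studied its Kullback–Leibler convergence at a fixed noise level. Whether the method is an acceleration depends on how many terms it needs when the data are informative.

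The strongest general results are upper bounds. Schwab and Stuart [13] and Schillings and Schwab [10] proved that best $s$-term approximations of $L$ converge at dimension-independent algebraic rates, the same rates as for $\varphi$. The constants in this theory depend on the noise like $\exp(C\delta^{-2})$; see [11]. Rescaling helps when the posterior concentrates at an isolated nondegenerate point [11, 12], but with fewer observations than parameters it concentrates near a manifold. Cui, Dolgov and Zahm [5] and Westermann and Zech [15] use squared expansions, and [15] gives rates for a fixed density in finite dimension. The lower bounds of Adcock, Dexter and Moraga [1] concern the worst function in a holomorphy class. To our knowledge, it was not known whether super-polynomial growth in $1/\delta$ really occurs for the likelihood of a given model, or what its exponent is.

We answer both questions. For nondegenerate forward maps whose $j$th partial derivative is of order $j^{-r}$, $r>1$, we prove the following.

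- The optimal number of terms obeys the two-sided formula in the abstract, for all small $\delta$ and all $\varepsilon\le1/2$ (Theorem 5.5). With $\exp(o(\delta^{-1/r}))$ terms, the total variation error is at least $1-o(1)$ (Theorem 5.2).
- The best constant in the dimension-independent rate is $\exp(\Theta(\delta^{-2/(2r-1)}))$ (Theorem 5.6).
- At the critical size $\log s\asymp\delta^{-1/r}$, the best relative mean-square error is asymptotically the tail probability of an explicit random entropy (Theorem 5.8).
- Other orthonormal product bases have the same obstruction in mean square, even if chosen after seeing the data (Theorem 5.9).

An expansion of $\varphi$ needs only polynomially many terms in $1/\delta$. So the two methods, despite their equal convergence rates, differ in size by a stretched exponential.

The proofs write $L$ as a superposition of the waves $e^{i\omega\cdot\varphi}$ with $|\omega|$ of order $1/\delta$. Such a wave oscillates in about $\delta^{-1/r}$ coordinates, and it is a product function up to a factor of negligible complexity. Several tools are borrowed. The study of coefficient norms of $e^{i\omega\varphi}$ goes back to Beurling and Helson [2]. Our Cauchy estimates follow the method of Cohen, DeVore and Schwab [4]. Bounding sparsity through the largest coefficient of a test function is an idea from Boolean analysis [3], and Theorem 5.8 is modelled on Shannon's source coding theorem.

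Section 2 collects facts on the polynomials, and Section 3 sets up the inverse problem. Section 4 constructs the expansions. Section 5 contains the lower bounds and the main theorems. Section 6 treats two examples.

## 2 Preliminaries

For $-1<q<1$, the q-Gaussian distribution rescaled to $I=[-1,1]$ has density
$$\frac2\pi\sin\theta\prod_{k\ge1}(1-q^k)|1-q^ke^{2i\theta}|^2,\qquad x=\cos\theta .$$
Call this measure $\nu$, its variance $\sigma^2$, and its orthonormal polynomials $H_k$. These are the normalized q-Hermite polynomials. The density is at least $c\sqrt{1-x^2}$, so expansion in Chebyshev polynomials of the second kind gives $\|H_k\|_\infty\le C(k+1)^{3/2}$. Since $H_0=1$, there is $\gamma>0$ with
$$\|H_k\|_{L^\infty(I)}\le(k+1)^\gamma,\qquad k\ge0.\tag{2.1}$$
All our results hold for every absolutely continuous probability measure $\nu$ on $I$ that satisfies (2.1). This includes the uniform and beta distributions.

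Let $U=I^{\mathbb N}$ and $\mu=\nu^{\otimes\mathbb N}$. Multi-indices are finitely supported, $H_\alpha(x)=\prod_jH_{\alpha_j}(x_j)$, and $c_\alpha(F)=\int FH_\alpha\,d\mu$. Norms $\|F\|_p$ refer to $\mu$.

Put $g_k(t)=\int e^{itx}H_k(x)\,\nu(dx)$. The numbers $|g_k(t)|^2$ form a probability vector, with Rényi and Shannon entropies
$$h_p(t)=\frac{\log\sum_k|g_k(t)|^p}{1-p/2}\quad(p\ne2),\qquad h_2(t)=-\sum_k|g_k(t)|^2\log|g_k(t)|^2 .$$

**Lemma 2.1.**

(a) The integral $\int x^{k'}e^{itx}H_k\,d\nu$ has modulus at most $1$. If $k\ge k'$, its modulus is at most $|t|^{k-k'}/(k-k')!$.

(b) We have $|g_0(t)|\le e^{-\sigma^2t^2/4}$ for small $|t|$, and $1-|t|\le|g_0(t)|\le1-c\min(1,t^2)$ for all $t$.

(c) The function $h_p(t)$ is continuous on $[1,3]\times\mathbb R$, and $0\le h_p(t)\le C\log(1+|t|)$ there.

*Proof.* For (a), use $\int|H_k|\,d\nu\le1$ and subtract from $e^{itx}$ its Taylor polynomial of degree $k-k'-1$. Part (b) holds for the characteristic function of any density on $I$.

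By (a), the series $\sum_k|g_k|^p$ and its $p$-derivative converge locally uniformly, which gives continuity. Rényi entropies decrease with their order, so $h_p\le h_1=2\log\sum_k|g_k|$. Finally (a) gives $\sum_k|g_k(t)|\le\min(e^{|t|},6|t|+3)$. ∎

For a continuous function $F$ on $U$, let $F_\beta$ be its coefficients in the Chebyshev polynomials $T_\beta=\prod_jT_{\beta_j}(x_j)$ of the first kind. For $0<p\le1$ define
$$w_\beta=\prod_j(2\beta_j+1),\qquad \|F\|_{W_p}^p=\sum_\beta w_\beta|F_\beta|^p .$$
If this is finite, the Chebyshev series converges uniformly to $F$.

**Lemma 2.2.**

(a) For $G\in L^2(\mu)$ and $1\le p\le\infty$, we have $\|c(FG)\|_{\ell^p}\le\|F\|_{W_1}\|c(G)\|_{\ell^p}$.

(b) We have $\sum_\alpha w_\alpha^{1/2}|c_\alpha(F)|\le\|F\|_{W_1}$, and $\|c(F)\|_{\ell^p}\le\|F\|_{W_p}$ for $p\le1$.

*Proof.* The symmetric matrix $\int T_\beta H_\alpha H_{\alpha'}\,d\mu$ has entries of modulus at most $1$. An entry vanishes unless $|\alpha_j-\alpha_j'|\le\beta_j$ for all $j$. Each row thus has at most $w_\beta$ nonzero entries, and Schur's test gives (a).

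The expansion of $T_\beta$ involves at most $w_\beta$ indices $\alpha$, each with $w_\alpha\le w_\beta$, and its coefficients have $\ell^2$ norm at most $1$. This gives (b). ∎

We also use Stechkin's inequality: for $0<p<2$, a sequence $c$ with its $s$ largest entries removed has $\ell^2$ norm at most $s^{1/2-1/p}\|c\|_{\ell^p}$.

## 3 Bayesian inversion with a product prior

Let $b=(b_j)$ be positive and summable. In the complex sequence space with norm $\|z\|_b=\sum b_j|z_j|$, the set $U$ is compact and carries the product topology. Its open unit neighbourhood is
$$\mathcal O_b=\Big\{z:\sum_jb_j\operatorname{dist}(z_j,I)<1\Big\}.$$
Distances in $U$ refer to this norm. We write $\bar b_m=\sum_{j>m}b_j$.

**Assumption 1.** The map $\varphi:U\to\mathbb R^n$ extends holomorphically to $\mathcal O_b$. There are $a>0$ and $r>1$ such that $|\partial_j\varphi|\le aj^{-r}$ on $\mathcal O_b$.

By Cauchy's estimate, every map that is bounded and holomorphic on $\mathcal O_b$ with $b_j\asymp j^{-r}$ satisfies this assumption after $b$ is doubled. We allow the derivatives to decay faster than $b$, as they often do for differential equations. The Schwarz lemma gives
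$$|\partial_j\varphi(z)-\partial_j\varphi(x)|\le2aj^{-r}\|z-x\|_b,\qquad x\in U,\ z\in\mathcal O_b.\tag{3.1}$$

The data are $y^\delta=y+\delta\zeta$, where $y$ is the exact datum and $\zeta\in\mathbb R^n$ is a fixed realization of the noise. Put
$$u(x)=\frac{\varphi(x)-y^\delta}{\delta},\qquad L=e^{-|u|^2/2},\qquad f=\frac L{\|L\|_1},\qquad\mu_\delta=\delta^{-n}\mu .$$
The posterior is $\mu^y=f\mu$. Let $\mathcal M=\{x\in U:\varphi(x)=y\}$.

**Assumption 2.** There is a nonzero finite measure $\lambda$ on $U$ such that
$$\lim_{\delta\to0}\int\chi(x)\psi(u(x))\,\mu_\delta(dx)=\int\chi\,d\lambda\int_{\mathbb R^n}\psi\tag{3.2}$$
for all $\chi\in C(U)$ and all continuous $\psi$ with $\psi(v)=O((1+|v|)^{-n-1})$.

**Lemma 3.1.** Let Assumption 1 hold, and let $D\varphi$ have rank $n$ at some point of $U$. Then Assumption 2 holds with $y=\varphi(x^\dagger)$ for $\mu$-almost every $x^\dagger$.

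*Proof.* Some $n\times n$ minor of $D\varphi$ is nonzero at a point $x^\circ$. For large $J$, it involves only the first $J$ columns, and by continuity it is nonzero at every point whose first $J$ coordinates agree with those of $x^\circ$. Fix the remaining coordinates arbitrarily. The minor is then a nonzero analytic function on $I^J$, so it vanishes only on a null set. Hence the law of $\varphi$ under $\mu$ is absolutely continuous.

Take a countable dense set of functions $\chi\in C(U)$ that contains $1$. Let $p_\chi$ be the density of the image of $\chi\mu$ under $\varphi$. For almost every $x^\dagger$, the point $y$ is a Lebesgue point of every $p_\chi$, and $p_1(y)>0$. Approximate identities with an integrable, radially decreasing majorant converge at Lebesgue points [14, Theorem I.1.25]. So the limit in (3.2) equals $p_\chi(y)\int\psi$. By density the limit extends to a positive functional of $\chi\in C(U)$, and this defines $\lambda$. ∎

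By (3.2) and compactness, $\lambda$ is supported on $\mathcal M$, and every neighbourhood of $\mathcal M$ has posterior mass tending to $1$. Also, for small $\delta$,
$$\|L\|_1\asymp\delta^n,\qquad\int e^{|u|^2/4}f\,d\mu\le C.\tag{3.3}$$

For lower bounds we need the exponent $r$ to be attained on average.

**Assumption 3.** There is $c_0>0$ such that $\sum_{j>m}|\partial_j\varphi(x)|\ge c_0m^{1-r}$ for all $m\ge1$ and $x\in\mathcal M$.

Assumptions 1–3 are in force in Sections 4 and 5, although the upper bounds and Theorem 5.8 do not use Assumption 3. Constants may depend on $\nu,\varphi,b,y,\zeta$, but not on $\delta$, $\varepsilon$ or $s$.

An *$s$-term expansion* is a linear combination of at most $s$ of the $H_\alpha$, with arbitrary indices and coefficients. We define two complexities.

- $s_{\rm TV}(\delta,\varepsilon)$ is the least $s$ for which a real $s$-term expansion $P$ has $\int P\,d\mu=1$ and $\frac12\|P-f\|_1\le\varepsilon$. Here $P$ may take negative values.
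- $s_{\rm KL}(\delta,\varepsilon)$ is the least $s$ for which an $s$-term expansion $P\ge0$ has $\int P\,d\mu=1$ and $D_{\rm KL}(P\mu\,\|\,\mu^y)\le\varepsilon^2$.

Pinsker's inequality gives $s_{\rm TV}\le s_{\rm KL}$.

## 4 Polynomial chaos expansion of the likelihood function

### 4.1 Expansion of a single wave

**Lemma 4.1.** Let $1/r<p\le1$ and $b\in\ell^p$. For every integer $m\ge m_0(b,r,p)$ there are numbers $A_\beta$ with
$$\sum_\beta w_\beta A_\beta^p\le e^{Cm},\qquad C=C(r,p),$$
that have the following property. If $\Phi$ is holomorphic on $\mathcal O_b$, real on $U$, and $|\partial_j\Phi|\le(m/j)^r$ on $\mathcal O_b$, then $|(e^{i\Phi})_\beta|\le A_\beta$ for all $\beta$.

It will matter in Section 5.3 that $C$ does not depend on $b$.

*Proof.* Put $t_j=(m/j)^r$. The Bernstein ellipse with parameter $\rho$ lies within distance $\rho-1$ of $I$. If $\sum b_j(\rho_j-1)<1$, then $|\operatorname{Im}\Phi|\le\sum t_j(\rho_j-1)$ on the product of these ellipses. Cauchy's estimate therefore gives
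$$|(e^{i\Phi})_\beta|\le\prod_{j:\,\beta_j>0}2\rho_j^{-\beta_j}e^{t_j(\rho_j-1)}.\tag{4.1}$$
With $k=\sum_{j>m}\beta_j$, choose
$$\rho_j-1=\frac1{t_j}\quad(j\le m),\qquad\rho_j-1=\frac{\beta_j}{t_j+2kb_j}\quad(j>m).$$
The indices $j>m$ contribute at most $1/2$ to $\sum b_j(\rho_j-1)$. The others contribute $\sum_{j\le m}b_j(j/m)^r$, which tends to $0$ by dominated convergence. So the choice is admissible for large $m$. Let $A_\beta$ be the right side of (4.1). Then $\sum w_\beta A_\beta^p$ factors into a part for $j\le m$ and a part for $j>m$.

The first part is at most
$$\prod_{j\le m}\sum_{k'\ge0}(2k'+1)(2e)^p(1+1/t_j)^{-pk'}\le\prod_{j\le m}Ct_j^2=C^m\Big(\frac{m^m}{m!}\Big)^{2r}\le e^{C'm}.$$

For the second part, let $\beta$ be supported in $\{j>m\}$, and put $K=2e\,3^{1/p}$. We use $2\beta_j+1\le3^{\beta_j}$, the binomial theorem, and $k^{|\beta''|}\le|\beta''|!\,e^k$. They give
$$w_\beta^{1/p}A_\beta\le\frac{(K(t+2kb))^\beta}{\beta!}\le\sum_{\beta'+\beta''=\beta}\frac{(eKt)^{\beta'}}{\beta'!}\,\frac{|\beta''|!}{\beta''!}(2eKb)^{\beta''}.$$
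Since $p\le1$, the second part is at most
$$\prod_{j>m}\sum_{k'\ge0}\Big(\frac{(eKt_j)^{k'}}{k'!}\Big)^p\ \cdot\sum_{\operatorname{supp}\beta''\subset\{j>m\}}\Big(\frac{|\beta''|!}{\beta''!}(2eKb)^{\beta''}\Big)^p .$$
Here $t_j\le1$, so the product is at most $\exp(C\sum_{j>m}t_j^p)\le\exp(Cm/(rp-1))$.

By [4, Theorem 7.2], the sequence $(|\beta|!\,d^\beta/\beta!)$ lies in $\ell^p$ whenever $d\in\ell^p$ and $\|d\|_{\ell^1}<1$. Hence the last sum is finite once $2eK\bar b_m<1$. It decreases to $1$ as $m\to\infty$, so it is at most $2$ for $m\ge m_0$. ∎

### 4.2 A nonnegative expansion

**Proposition 4.2.** For small $\delta$ and all $0<\varepsilon\le1/2$, with $l=\log(1/\varepsilon)$,
$$\log s_{\rm KL}(\delta,\varepsilon)\le C\big((\sqrt l/\delta)^{1/r}+l\big).$$

*Proof.* We approximate $F=\sqrt L$ and then square. Let $0\le\vartheta\le1$ be smooth and even, equal to $1$ on the unit ball and supported in the ball of radius $2$. With $R^2=2l+C_1$ and a large constant $C_1$, put
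$$F_R=\pi^{-n/2}\int\vartheta(\xi/R)e^{-|\xi|^2}e^{i\xi\cdot u}\,d\xi .$$
Then $|F_R|\le1$, and integration by parts gives
$$|F-F_R|\le Ce^{-R^2/2}(1+|u|)^{-n-2}.\tag{4.2}$$
Apply Lemma 4.1 with $p=1$ and $m=\lceil(2aR/\delta)^{1/r}\rceil$. It gives $\|F_R\|_{W_1}\le W:=e^{Cm}$.

Let $\tau=W^{-3}\delta^{2n+6}\varepsilon^4$, and let $Q$ be the sum of the terms $c_\alpha(F_R)H_\alpha$ with $|c_\alpha(F_R)|>\tau$. By Lemma 2.2(b), there are at most $W/\tau$ such terms, and each has $w_\alpha\le(W/\tau)^2$. With (2.1) we also get
$$\|Q-F_R\|_2^2\le\tau W,\qquad\|Q\|_\infty\le(W/\tau)^{1+2\gamma}.$$
The downward closure $\Lambda$ of the retained indices has at most $(W/\tau)^3$ elements. The indices of $Q^2$ lie in $\Lambda+\Lambda$. So $Q^2$ has at most $(W/\tau)^6$ terms, which is the required size.

It remains to bound the divergence. Let $\mathsf k(A,B)=A\log(A/B)-A+B$. The elementary inequalities
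$$(\sqrt A-\sqrt B)^2\le\mathsf k(A,B)\le C\big(1+\log_+(A/B)\big)(\sqrt A-\sqrt B)^2$$
give $\mathsf k(Q^2,L)\le C(1+|u|^2+\log_+|Q|)(Q-F)^2$. Where $|Q-F_R|\le1$ we have $|Q|\le2$. Elsewhere we have $|Q-F|\le3|Q-F_R|$. Since $|u|\le C/\delta$,
$$\mathsf k(Q^2,L)\le C(1+|u|^2)(F-F_R)^2+C\big(\delta^{-2}+\log(W/\tau)\big)(Q-F_R)^2 .$$
Now use (3.2), (4.2) and $\log(W/\tau)\le2\sqrt{W/\tau}$. This yields
$$\int\mathsf k(Q^2,L)\,d\mu_\delta\le C(e^{-C_1}+\delta)\varepsilon^2 .$$
For large $C_1$ and small $\delta$, (3.3) and the lower bound on $\mathsf k$ show that $Z_Q=\int Q^2d\mu_\delta$ is bounded below. Put $P=Q^2/\|Q\|_2^2$. The last integral equals $Z_QD_{\rm KL}(P\mu\|\mu^y)+\mathsf k(Z_Q,\int L\,d\mu_\delta)$. Hence $D_{\rm KL}(P\mu\|\mu^y)\le\varepsilon^2$. ∎

*Remark 1.* Up to a constant factor, (4.1) also holds for the components of $\varphi$, with a fixed $m$. So $\varphi$ has $s$-term approximations with $L^2$ error $O(s^{-1/2})$. If one of them replaces $\varphi$ in (1.1), then by (3.3) the posterior changes by $O(\delta^{-n-1}s^{-1/2})$ in total variation. A forward surrogate therefore needs only $O(\delta^{-2n-2}\varepsilon^{-2})$ terms.

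## 5 Convergence analysis

### 5.1 Lower bounds in total variation

A function has *interaction order* at most $N$ if it is a finite sum of integrable functions, each depending on at most $N$ coordinates. Let $\mathcal P(N)$ consist of these functions together with all expansions that have at most $e^N$ terms.

We work on blocks $B=B_m=\{m+1,\dots,K_0m\}$. By Assumptions 1 and 3, we can fix $K_0$ so that $\sum_{j\in B}|\partial_j\varphi|\ge c_0m^{1-r}/2$ on $\mathcal M$ for all $m$. Each summand is at most $am^{-r}$. Together with (3.1), this gives $c_1,d_0>0$ such that
$$\#\{j\in B_m:|\partial_j\varphi(x)|\ge c_1m^{-r}\}\ge c_1m\quad\text{if }\operatorname{dist}(x,\mathcal M)\le2d_0 .\tag{5.1}$$

Let $\bar x$ be $x$ with its coordinates in $B$ set to zero. Fix $T>0$ and $\varrho\ge2$. For $\omega\in\mathbb R^n$ with $|\omega|\le Tm^r$, put $t_j=\omega\cdot\partial_j\varphi(\bar x)$. Then
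$$e^{i\omega\cdot\varphi(x)}=\sum_{\beta\in\mathbb N_0^B}d_\beta(\bar x)\prod_{j\in B}x_j^{\beta_j}e^{it_jx_j},\qquad|d_\beta|\le e^{o(m)}\varrho^{-|\beta|},\tag{5.2}$$
uniformly in $x$ and $\omega$ as $m\to\infty$. To see this, consider
$$\mathcal R(z)=\omega\cdot(\varphi(\bar x+z)-\varphi(\bar x))-\sum_{j\in B} t_jz_j$$
on the polydisc of radius $\varrho$ in $\mathbb C^B$. Once $\varrho\bar b_m<1$, (3.1) gives $|\mathcal R|\le2aT\varrho^2K_0m\,\bar b_m=o(m)$. Cauchy's estimate for the Taylor coefficients of $e^{i\mathcal R}$ proves (5.2).

The next lemma is the main step. It says that a function of low complexity is almost uncorrelated with a rapid wave in the data misfit, using only its $L^1$ norm.

**Lemma 5.1.** For every $K\ge2$ there is $c>0$ with the following property. For all large $\Omega$ there are a measurable set $\Gamma\supset\{x\in U:\operatorname{dist}(x,\mathcal M)\le d_0\}$ and a measurable unit vector field $v:\Gamma\to\mathbb R^n$ such that
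$$\Big|\int_\Gamma P\,e^{i\omega\,v\cdot(\varphi-y^\delta)}\,d\mu\Big|\le e^{-c\Omega^{1/r}}\|P\|_1$$
for all real $\omega$ with $\Omega\le|\omega|\le K\Omega$ and all $P\in\mathcal P(c\Omega^{1/r})$.

*Proof.* Put $D=2^\gamma$, so that $\|H_k\|_\infty\le D^k$. Choose $t_*\le1/(2D)$ such that the first bound in Lemma 2.1(b) holds for $|t|\le t_*$. Set
$$m=\lceil(aK\Omega/t_*)^{1/r}\rceil,\qquad\Gamma=\{x:\operatorname{dist}(\bar x,\mathcal M)\le2d_0\}.$$
The required inclusion holds once $\bar b_m\le d_0$.

On $\Gamma$, let $v$ be the first coordinate vector that maximizes $\sum_{j\in B}|v\cdot\partial_j\varphi(\bar x)|^2$. By (5.1), the numbers $t_j=\omega v\cdot\partial_j\varphi(\bar x)$ satisfy
$$|t_j|\le t_*,\qquad\sum_{j\in B}t_j^2\ge c_2m,$$
where $c_2>0$ depends on $K$. Both $\Gamma$ and $v$ depend only on $\bar x$. By Fubini's theorem, it is enough to prove the inequality for fixed $\bar x$, with integrals and norms taken with respect to $\nu^B$.

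Lemma 2.1 gives
$$\sup_kD^k\Big|\int x^{k'}e^{it_jx}H_k\,d\nu\Big|\le\begin{cases}e^{-\sigma^2t_j^2/4},&k'=0,\\D^{k'},&k'\ge1.\end{cases}$$
For $\varrho\ge2D$, put $\pi_j=e^{-\sigma^2t_j^2/4}+2D/\varrho$. Then $\frac12\le\pi_j\le\exp(-\sigma^2t_j^2/4+4D/\varrho)$. Fix $\varrho$ so large that $4DK_0/\varrho\le\sigma^2c_2/8$. By (5.2), for large $m$ and every $\alpha\in\mathbb N_0^B$,
$$\|H_\alpha\|_\infty\Big|\int e^{i\omega v\cdot\varphi}H_\alpha\,d\nu^B\Big|\le e^{o(m)}\prod_{j\in B}\pi_j\le e^{-c_3m}.\tag{5.3}$$

Suppose first that $P$ has $s$ terms. For fixed $\bar x$, it is an $s$-term expansion in the variables of $B$. Its coefficient at $H_\alpha$ has modulus at most $\|H_\alpha\|_\infty\|P\|_1$. So the integral has modulus at most $se^{-c_3m}\|P\|_1$, which suffices for $s\le e^{c_3m/2}$.

Suppose next that $P$ has interaction order at most $N$. Let $E_j$ denote integration in $x_j$, and decompose
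$$P=\sum_{A\subset B}P_A,\qquad P_A=\prod_{j\in A}(1-E_j)\prod_{j\in B\setminus A}E_j\,P .$$
Then $P_A=0$ for $|A|>N$, and $\|P_A\|_1\le2^{|A|}\|P\|_1$. Integrate (5.2) over the variables in $B\setminus A$ only. Each $j\in A$ now contributes at most $\sum_{k'}\varrho^{-k'}\le2\le4\pi_j$. So the result has modulus at most $4^{|A|}e^{-c_3m}$. The integral in the lemma is thus bounded by
$$\sum_{|A|\le N}8^{|A|}e^{-c_3m}\|P\|_1\le(8eK_0m/N)^Ne^{-c_3m}\|P\|_1 .$$
This is at most $e^{-c_3m/2}\|P\|_1$ when $N$ is a sufficiently small multiple of $m$. ∎

**Theorem 5.2.** For every $\theta\in(0,1)$ there is $c>0$ such that, for small $\delta$, every real $P\in\mathcal P(c\delta^{-1/r})$ with $\int P\,d\mu=1$ satisfies
$$\tfrac12\|P-f\|_1\ge1-\theta .$$

*Proof.* We may assume $\|P\|_1\le3$. Fix an integer $K>12/\theta$ and a small $\xi>0$. Apply Lemma 5.1 with $\Omega=\xi/\delta$, and use the test function
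$$G=1_\Gamma\Big|\frac1K\sum_{k=0}^{K-1}e^{ik\xi v\cdot u}\Big|^2=1_\Gamma\sum_{|k|<K}\frac{K-|k|}{K^2}e^{ik\xi v\cdot u}.$$
We have $0\le G\le1$, and $G\ge1-K^2\xi^2|u|^2/2$ on $\Gamma$. Since $\mu^y(\Gamma)\to1$, (3.3) gives $\int Gf\,d\mu\ge1-\theta/2$ if $\xi$ and $\delta$ are small. On the other hand, the lemma gives $\int GP\,d\mu\le3/K+o(1)\le\theta/2$. As $f-P$ has mean zero, $\frac12\|f-P\|_1\ge\int G(f-P)\,d\mu\ge1-\theta$. ∎

Higher accuracy forces the expansion to reproduce higher frequencies.

**Lemma 5.3.** There are $l_0,c>0$ such that the following holds for small $\delta$. If $l_0\le l\le\delta^{-2/(2r-1)}$ and $P\in\mathcal P(c(\sqrt l/\delta)^{1/r})$, then $\|P-f\|_1>2e^{-l}$.

*Proof.* Let $R=\sqrt{\theta l}$, where $\theta$ is a small constant chosen below and $l_0\ge1/\theta$. Apply Lemma 5.1 with $K=2$ and $\Omega=R/\delta$, and call its constant $c'$. The entire function
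$$\Psi(z)=\int_\Gamma e^{izv\cdot u}f\,d\mu$$
satisfies $\Psi(0)\ge1/2$, and $|\Psi(z)|\le Ce^{|z|^2}$ by (3.3).

Apply the two-constants theorem in the disc $|z|<3R$ slit along $[R,2R]$. The harmonic measure of the slit at $0$ is a positive number independent of $R$. It follows that
$$\max_{[R,2R]}|\Psi|\ge e^{-C_2R^2},$$
with $C_2$ independent of $\theta$.

Put $c=c'\theta^{1/(2r)}$, and suppose that $\|P-f\|_1\le2e^{-l}\le1$. In the given range of $l$ we have $(\sqrt l/\delta)^{1/r}\ge l$. Lemma 5.1 therefore gives
$$e^{-C_2\theta l}\le2e^{-l}+2e^{-c'\theta^{1/(2r)}l}.$$
Choose $\theta$ with $C_2\theta<\min(1,c'\theta^{1/(2r)})$. The last inequality is then false for $l\ge l_0$, if $l_0$ is large. ∎

**Lemma 5.4.** For small $\delta$ and all $s$, every $s$-term expansion $P$ satisfies
$$\|P-f\|_1\ge c\,\big(s+\delta^{-2/(r-1)}\big)^{-r}.$$

*Proof.* Fix $x^*\in\operatorname{supp}\lambda$ and put $m=\lceil2s/c_1+\delta^{-2/(r-1)}\rceil$. By (5.1), more than $s$ indices $j\in B$ have $|\partial_j\varphi(x^*)|\ge c_1m^{-r}$. For one of them, no multi-index of $P$ restricts on $B$ to the $j$th unit vector. For this $j$,
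$$\int P\,H_1(x_j)\,d\nu^B=0 .$$

A change of the coordinates in $B$ changes $u$ by $O(m^{1-r}/\delta)=O(\delta)$. By (3.1), it changes $\partial_j\varphi$ by $o(m^{-r})$. So it changes $\partial_jL=-\delta^{-1}(u\cdot\partial_j\varphi)L$ by $o(1)\,\delta^{-1}m^{-r}e^{-|u|^2/4}$, uniformly in $s$ as $\delta\to0$. Since $H_1$ is the standardized coordinate, for every $x$ we get
$$\int L\,H_1(x_j)\,d\nu^B=\sigma\,\partial_jL(x)+o(1)\,\delta^{-1}m^{-r}e^{-|u(x)|^2/4}.\tag{5.4}$$

Let $0\le\chi\le1$ be continuous, with $\chi(x^*)=1$ and support within distance $d$ of $x^*$. By (3.1),
$$\|\partial_jL\|_1\ge\delta^{n-1}\int\chi\,\big(|u\cdot\partial_j\varphi(x^*)|-2ad\,m^{-r}|u|\big)L\,d\mu_\delta .$$
Apply (3.2); the convergence is uniform in the direction of $\partial_j\varphi(x^*)$ by compactness of the sphere. For a small fixed $d$, the right side is at least $c\delta^{n-1}m^{-r}$.

Thus the left side of (5.4) has $L^1$ norm at least $c\delta^{n-1}m^{-r}$. Dividing by $\|L\|_1\asymp\delta^n$ gives $\|H_1\|_\infty\|f-P\|_1\ge cm^{-r}$. ∎

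### 5.2 The optimal number of terms

**Theorem 5.5.** Under Assumptions 1–3 there are $c,C,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $0<\varepsilon\le1/2$, with $l=\log(1/\varepsilon)$,
$$c\Big[\Big(\frac{\sqrt l}\delta\Big)^{1/r}+l\Big]\le\log s_{\rm TV}(\delta,\varepsilon)\le\log s_{\rm KL}(\delta,\varepsilon)\le C\Big[\Big(\frac{\sqrt l}\delta\Big)^{1/r}+l\Big].$$

*Proof.* The upper bound is Proposition 4.2.

For $l\le\delta^{-2/(2r-1)}$, the first term in the bracket is the larger one. The lower bound then follows from Theorem 5.2 with $\theta=1/4$ if $l\le l_0$, and from Lemma 5.3 if $l\ge l_0$.

For $l>\delta^{-2/(2r-1)}$, the second term is the larger one. Lemma 5.4 gives $s_{\rm TV}\ge ce^{l/r}-\delta^{-2/(r-1)}\ge e^{l/(2r)}$ for small $\delta$. ∎

We now determine the constant in the dimension-independent rate.

**Theorem 5.6.** Suppose also that $b\in\ell^p$ with $1/r<p\le1$, and let $0<\kappa\le1/p-1/2$. For $k=1,2$ put
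$$\mathcal C_k(\delta)=\sup_{s\ge1}\ s^\kappa\inf\{\|f-P\|_k:\ P\text{ has at most }s\text{ terms}\}.$$
Then, as $\delta\to0$,
$$\log\mathcal C_1(\delta)\asymp\log\mathcal C_2(\delta)\asymp\log\|c(f)\|_{\ell^p}\asymp\delta^{-2/(2r-1)}.$$

*Proof.* Stechkin's inequality gives $\mathcal C_1\le\mathcal C_2\le\|c(f)\|_{\ell^p}$.

For the upper bound, split $L=(2\pi)^{-n/2}\int e^{-|\xi|^2/2}e^{i\xi\cdot u}d\xi$ into the shells $N-1\le|\xi|<N$. On each shell, Lemma 4.1 provides one majorant $A_\beta$ for all the waves. Hence
$$\|L\|_{W_p}^p\le C\sum_{N\ge1}\exp\big(-pN^2/4+C(N/\delta)^{1/r}\big)\le\exp\big(C\delta^{-2/(2r-1)}\big),$$
where the last step is Young's inequality. Lemma 2.2(b) and (3.3) give the same bound for $\|c(f)\|_{\ell^p}$.

For the lower bound, apply Lemma 5.3 with $l=\theta\delta^{-2/(2r-1)}$ and $s=\lfloor\exp(c(\sqrt l/\delta)^{1/r})\rfloor$. This gives
$$\log\mathcal C_1\ge\big(c\kappa\theta^{1/(2r)}-\theta\big)\delta^{-2/(2r-1)}-O(1).$$
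The bracket is positive for small $\theta$. ∎

*Remark 2.* A multi-index in a downward closed set of size $s$ has at most $\log_2s$ nonzero entries. Consider an expansion on such a set in any product basis whose zeroth functions are constant, orthogonal or not. It has interaction order at most $\log_2s$, and its square has order at most $2\log_2s$. So Theorem 5.2 and Lemma 5.3 also apply to sparse-grid interpolants of $L$ of this form, and to the single-layer squared expansions of [5, 15].

### 5.3 The exact limit of the mean-square error

Spectral likelihood expansions are computed by least squares [6, 9]. The best relative error that such a method can reach is
$$\mathcal E_\delta(s)=\inf\Big\{\frac{\|L-P\|_2^2}{\|L\|_2^2}:\ P\text{ has at most }s\text{ terms}\Big\}.$$
Put $M=\delta^{-1/r}$, and define
$$S_{\delta,p}(x,\xi)=\sum_{j\ge1}h_p\Big(\frac{\xi\cdot\partial_j\varphi(x)}\delta\Big),\qquad S_\delta=S_{\delta,2}.$$

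For each $T$, the functions $S_{\delta,p}(x,\xi)/M$ are uniformly bounded and equicontinuous in $(p,x,\xi)\in[1,3]\times U\times\{|\xi|\le T\}$. Indeed, the $j$th argument of $h_p$ has modulus at most $aT(M/j)^r$. By Lemma 2.1(c), the indices outside $[\theta M,M/\theta]$ contribute a uniformly small amount when $\theta$ is small. For the remaining indices, use (3.1) and the uniform continuity of $h_p$ on compact sets.

**Lemma 5.7.** Let $\eta,T>0$. For every sufficiently large $J$, the following holds for small $\delta$. Let $x\in U$, $x'=(x_1,\dots,x_J)$, $|\xi|\le T$ and $1\le p\le3$. Regard $e^{i\xi\cdot u(x',z)}$ as a function of $z=(z_j)_{j>J}$. Its coefficients satisfy
$$\sum_\alpha|c_\alpha|^p\le\exp\big((1-p/2)S_{\delta,p}(x,\xi)+\eta M\big).$$

*Proof.* With $t_j=\xi\cdot\partial_j\varphi(x)/\delta$, write
$$\xi\cdot u(x',z)=\sum_{j>J}t_jz_j+\Phi(z).$$
Take $J$ with $3\bar b_J<1$. On $\mathcal O_{b/\bar b_J}$ we have $\|(x',z)-x\|_b\le3\bar b_J$. So (3.1) gives $|\partial_j\Phi|\le6aT\bar b_J(M/j)^r$ there.

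Apply Lemma 4.1 to the sequence $b/\bar b_J$. For small $\delta$,
$$\|e^{i\Phi}\|_{W_1}\le\exp\big(C(r,1)\lceil(6aT\bar b_J)^{1/r}M\rceil\big)\le e^{\eta M/6},$$
provided $J$ is large.

The product $\prod_{j>J}e^{it_jz_j}$ has coefficients $\prod_{j>J}g_{\alpha_j}(t_j)$. The $p$th powers of their moduli sum to at most $\exp((1-p/2)\sum_{j>J}h_p(t_j))$. The omitted terms with $j\le J$ contribute $O(\log M)$ to $S_{\delta,p}$. Lemma 2.2(a) completes the proof. ∎

**Theorem 5.8.** Let Assumptions 1 and 2 hold. Let $X$ have the noise-free posterior law $\lambda/\lambda(U)$, and let $\Xi\sim N(0,\frac12I_n)$ be independent of $X$. For every $\eta>0$, as $\delta\to0$ and uniformly in $s\ge1$,
$$\mathbb P\big(S_\delta(X,\Xi)>\log s+\eta M\big)-o(1)\le\mathcal E_\delta(s)\le\mathbb P\big(S_\delta(X,\Xi)>\log s-\eta M\big)+o(1).$$

*Proof.* Take any sequence of pairs $(\delta,s)$ with $\delta\to0$. After passing to a subsequence, $S_\delta/M$ converges locally uniformly to a continuous function $S$, and $(\log s)/M\to\tau\in[0,\infty]$. By Fatou's lemma it is enough to show
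$$\mathbb P(S(X,\Xi)>\tau)\le\liminf\mathcal E_\delta(s)\le\limsup\mathcal E_\delta(s)\le\mathbb P(S(X,\Xi)\ge\tau).\tag{5.5}$$

*Step 1: wave packets.* A *packet* is a function $\chi(x)\psi(u(x))$, where $\chi$ is a Lipschitz function of finitely many coordinates and the unitary Fourier transform $\hat\psi$ lies in $C_c^\infty$. Its *symbol* is $\chi(x)\hat\psi(\xi)$. We give $L$ the symbol $e^{-|\xi|^2/2}$.

By (3.2) and Plancherel's theorem, inner products in $L^2(\mu_\delta)$ among packets and $L$ converge to the inner products of their symbols in $L^2(\lambda\otimes d\xi)$. The squared symbol of $L$, normalized, is the density of $(X,\Xi)$. Symbols supported in an open set $O\subset U\times\mathbb R^n$ span a dense subspace of $L^2(O,\lambda\otimes d\xi)$, because $O$ is a countable union of products of open cylinders and balls.

*Step 2: a packet with symbol supported in $\{S>\tau\}$ is asymptotically orthogonal to all $s$-term expansions.* Choose $\tau<\tau_1<\tau_2$ below the minimum of $S$ on the support. By equicontinuity, there is $p\in(2,3]$ such that $S_{\delta,p}\ge\tau_2M$ on the support for small $\delta$.

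Apply Lemma 5.7 with a small $\eta'$, and with $J$ so large that $\chi$ depends only on $x'$. For $(x',\xi)$ in the support, Hölder's inequality shows that any $s\le e^{\tau_1M}$ coefficients of the wave have squared sum at most
$$s^{1-2/p}\Big(\sum|c_\alpha|^p\Big)^{2/p}\le\exp\big(-(1-2/p)(\tau_2-\tau_1)M+\eta'M\big)\le e^{-2cM}.$$
For fixed $x'$, an $s$-term expansion $P$ has at most $s$ terms in $z$. Integrating over $x'$ and $\xi$ gives
$$|\langle P,\chi\psi(u)\rangle_{L^2(\mu_\delta)}|\le C\delta^{-n}e^{-cM}\|P\|_2 .$$

*Step 3: a packet with symbol supported in $\{S<\tau\}$ is approximated in $L^2(\mu_\delta)$, with error $o(1)$, by $o(s)$ terms.* Choose $\tau_1<\tau_2<\tau$ above the maximum of $S$ on the support. Then choose $p\in[1,2)$ with $S_{\delta,p}\le\tau_1M$ there. Apply Lemma 5.7 as in Step 2. By Stechkin's inequality, each wave is approximated in $z$ by $\lceil e^{\tau_2M}\rceil$ terms, with squared error at most
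$$\exp\big(-(2/p-1)(\tau_2-\tau_1)M+2\eta'M\big)\le e^{-cM}.$$

Take a $\delta^{n+2}$-net, with $O(\delta^{-C})$ points, of the pairs $(x',\xi)$ in the support. Let $\Lambda$ be the union of the corresponding index sets. The waves are $O(1/\delta)$-Lipschitz in $(x',\xi)$, uniformly in $z$. So projection onto the indices $\Lambda$ in the variable $z$ changes the packet by $O(\delta^{n+1})$ in $L^2(\mu)$.

The packet is also $O(1/\delta)$-Lipschitz in $x'$. By Jackson's theorem, projection onto degrees at most $\delta^{-n-2}$ in each of $x_1,\dots,x_J$ changes it by $O(\delta^{n+1})$. Applying both projections leaves $O(\delta^{-C'}e^{\tau_2M})=o(s)$ terms. The error in $L^2(\mu_\delta)$ is $O(\delta^{n/2+1})$.

*Step 4: conclusion.* Approximate the restriction of the symbol of $L$ to $\{S<\tau\}$ by a finite sum of symbols supported there. Steps 1 and 3 give the upper bound in (5.5).

For the lower bound, it is enough to consider orthogonal projections $P$ of $L$, so that $\|P\|_2\le1$. Let $G$ be a finite sum of packets with symbols supported in $\{S>\tau\}$. By Step 2, $\langle L-P,G\rangle=\langle L,G\rangle+o(1)$ in $L^2(\mu_\delta)$. Apply the Cauchy–Schwarz inequality, pass to the limit using Step 1, and optimize over $G$. ∎

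### 5.4 Other orthonormal bases

The next result covers product wavelets, Hermite polynomials after a coordinatewise transformation, and bases learned from the data.

**Theorem 5.9.** Let Assumptions 1–3 hold. For each $\delta$, choose an integer $J$ and orthonormal bases $(e_{j,k})_{k\ge0}$ of $L^2(\nu)$, $1\le j\le J$. Let $P$ be a linear combination of $s$ products $\prod_{j\le J}e_{j,\alpha_j}(x_j)$. If $\log s=o(\delta^{-1/r})$, then
$$\liminf_{\delta\to0}\frac{\|L-P\|_2}{\|L\|_2}\ge1 .$$

*Proof.* Put $e_{j,k}=H_k$ for $j>J$, and let $m=\lceil M\rceil$. Define
$$\Delta_j(t)=1-\sup_k|\langle e^{it\,\cdot},e_{j,k}\rangle|,\qquad V_\delta(x,\xi)=\frac1m\sum_{j\in B_m}\Delta_j\Big(\frac{\xi\cdot\partial_j\varphi(x)}\delta\Big).$$
Each $\Delta_j$ is $1$-Lipschitz with values in $[0,1]$. By (3.1), we may pass to a subsequence along which $V_\delta\to V$ locally uniformly.

We first show that $V>0$ almost everywhere for $\lambda\otimes d\xi$. Let $\theta$ be small. If $\Delta_j(t)<\theta$, then $e^{it\,\cdot}$ lies within $\sqrt{2\theta}$ of a unimodular multiple of some $e_{j,k}$. For two such points $t,t'$, Lemma 2.1(b) gives the following.

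- If they have the same $k$, then $|g_0(t-t')|\ge1-4\theta$, so $|t-t'|\le C\sqrt\theta$.
- If they have different $k$, then $|g_0(t-t')|\le2\sqrt{2\theta}\le1/2$, so $|t-t'|\ge1/2$.

Hence $\{|t|\le T:\Delta_j(t)<\theta\}$ has measure at most $C_T\sqrt\theta$, whatever the basis. Let $x\in\mathcal M$, and let $A\subset\mathbb R^n$ be bounded with positive measure. By (5.1),
$$\int_AV_\delta(x,\xi)\,d\xi\ge c_1\theta\big(|A|-C_A\sqrt\theta\big).$$
For small $\theta$ this is positive, uniformly in $\delta$. So $V(x,\cdot)$ cannot vanish on $A$, which proves the claim.

Now take a packet with symbol supported in $\{V>0\}$. For large $m$, its factor $\chi$ does not depend on the coordinates in $B_m$. Fix $(\bar x,\xi)$ in the support. By (5.2), every coefficient of $e^{i\xi\cdot u}$ in the product basis of the block has modulus at most
$$e^{o(m)}\prod_{j\in B_m}\big(1-\Delta_j(t_j)+2/\varrho\big)\le\exp\big(-mV_\delta(\bar x,\xi)+2K_0m/\varrho+o(m)\big)\le e^{-cm},$$
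if $\varrho$ is large. The inner product of the packet with $P$ in $L^2(\mu_\delta)$ is therefore at most $C\delta^{-n}\sqrt s\,e^{-cm}\|P\|_2$ in modulus. The lower-bound argument in Step 4 above now applies with $\{V>0\}$ in place of $\{S>\tau\}$. ∎

## 6 Examples

### 6.1 A one-dimensional problem

Consider $-(\kappa w')'=0$ on $(0,1)$, with $w(0)=0$ and $(\kappa w')(1)=1$. The conductivity is
$$\kappa(t)=1+\kappa_0\sum_{j\ge1}x_jj^{-\theta}\sin(j\pi t),\qquad\theta>2,\quad0<\kappa_0\sum_jj^{-\theta}<1 .$$
We observe the temperatures $\varphi_k=w(t_k)=\int_0^{t_k}\kappa^{-1}dt$ at points $0<t_1<\dots<t_n=1$.

Take $b_j=Cj^{1-\theta}$ with $C$ large. Then $\kappa^{-1}$ is bounded and holomorphic on $\mathcal O_b$, with values in $C^1[0,1]$. Integration by parts in
$$\partial_j\varphi_k=-\kappa_0j^{-\theta}\int_0^{t_k}\sin(j\pi t)\,\kappa^{-2}\,dt$$
gives Assumption 1 with $r=\theta+1$.

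We have $\kappa(0)=\kappa(1)=1$, and the functions $(\kappa^{-2})'$ with $x\in U$ form a compact subset of $C[0,1]$. The Riemann–Lebesgue lemma therefore gives, uniformly on $U$,
$$\partial_j\varphi_n=-\frac{\kappa_0}\pi j^{-r}\big(1-(-1)^j+o(1)\big).\tag{6.1}$$
This proves Assumption 3. The indicators of $[0,t_k]$ are linearly independent and the sines are complete, so $D\varphi(0)$ has rank $n$. By Lemma 3.1, our theorems apply for almost every true conductivity. In particular, any fixed accuracy $\varepsilon\le1/2$ costs $\exp(\Theta(\delta^{-1/(\theta+1)}))$ terms.

For $n=1$ the error curve is explicit. Let
$$A=\int_0^\infty h_2(v^{-r})\,dv\in(0,\infty).$$
By (6.1) and a Riemann sum, $S_\delta(x,\xi)/M\to\frac A2(2\kappa_0|\xi|/\pi)^{1/r}$. Theorem 5.8 then gives, for every $\tau\ge0$,
$$\lim_{\delta\to0}\mathcal E_\delta\big(\lceil e^{\tau\delta^{-1/r}}\rceil\big)=\operatorname{erfc}\Big(\frac\pi{2\kappa_0}\Big(\frac{2\tau}A\Big)^r\Big).$$
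The prior, and in particular the parameter $q$, enters this limit only through the number $A$.

### 6.2 A problem in any dimension

Let $\mathcal D\subset\mathbb R^d$ be a smooth bounded domain, and let $\theta>d$. For each $k\ge0$, take the multilinear hat functions of the grid $2^{-k}\mathbb Z^d$ that meet $\mathcal D$, and multiply them by $\kappa_02^{-\theta k}$. Here $0<\kappa_0<1-2^{-\theta}$. Enumerate them level by level as $\phi_j$, and put $\kappa=1+\sum_jx_j\phi_j$.

For a smooth nonconstant boundary temperature $g$, solve
$$-\nabla\cdot(\kappa\nabla w)=0\ \text{ in }\mathcal D,\qquad w=g\ \text{ on }\partial\mathcal D .$$
We observe the weighted boundary flux $\varphi=\int_{\partial\mathcal D}g\,\kappa\,\partial_{\mathbf n}w=\int_{\mathcal D}\kappa\nabla w\cdot\nabla w$. Its derivatives are
$$\partial_j\varphi=\int_{\mathcal D}\phi_j\,\nabla w\cdot\nabla w .$$

Fix $0<\alpha<\min(1,\theta-d)$. The norms $\|\phi_j\|_{C^{0,\alpha}}=O(j^{-(\theta-\alpha)/d})$ are summable. By the Schauder theory [7, Theorems 8.33 and 8.34], the solution of $\nabla\cdot(\kappa\nabla v)=\nabla\cdot F$ with zero boundary values satisfies $\|v\|_{C^{1,\alpha}}\le C\|F\|_{C^{0,\alpha}}$, uniformly for $x\in U$. A Neumann series then extends $w$ to a bounded holomorphic $C^{1,\alpha}$-valued map on $\mathcal O_b$, where $b_j=Cj^{-(\theta-\alpha)/d}$ with $C$ large. Hence $|\partial_j\varphi|\le C\|\phi_j\|_{L^1}$, which is Assumption 1 with $r=1+\theta/d$.

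The hat functions of each level sum to one, so $\sum_{j>m}\phi_j\ge cm^{1-r}$ on $\mathcal D$. Also, $\int|\nabla w|^2$ is at least the Dirichlet energy of the harmonic extension of $g$, which is positive. This proves Assumption 3 and the rank condition of Lemma 3.1.

So for almost every true conductivity, a single flux measurement gives a posterior whose polynomial chaos approximation to fixed accuracy needs $\exp(\Theta(\delta^{-d/(d+\theta)}))$ terms.

## Conclusions

The size of a spectral likelihood expansion is exponential in the number of parameters that can each move the prediction by one noise level. This number is of order $\delta^{-1/r}$, however few observations there are. Changing $q$, selecting the indices adaptively, or passing to another orthonormal product basis cannot lower the exponent.

Our bounds in total variation match up to constant factors in $\log s$; the leading constant is identified only for the mean-square error. The lower bounds concern expansions of the density. They do not apply to quadrature for a single expectation, to compositions of transport maps, or to general nonlinear functions of an expansion. The forward surrogate of Remark 1 is of the last kind, and it has polynomial size.
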